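# On Iterated Lorenz Curves: The Two-Block Extremal Case and Its Loss of Stability in Dimension Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnold's multivariate Lorenz curve is itself a distribution function, so the construction can be iterated. For a countermonotone pair, Yordanov obtained convergence when the symmetry defect of a marginal has one sign, and asked whether every starting law reaches this regime. We study how far that result extends to laws with continuous marginals that consist of two comonotone blocks of equal size moving in opposite directions. In every even dimension, this class contains exactly one fixed point. It is locally attracting in dimensions two, four and six, and unstable from dimension eight on. In the unstable range, a starting law in the one-sign regime converges only if its defect vanishes identically. In dimension two, we prove exponential convergence for every starting law of the class. We also construct one that never enters the one-sign regime, which answers Yordanov's question in the negative.

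## 1 Introduction

The iterated *Lorenz curves* of a non-negative random variable with a positive finite mean converge to $x^{\varphi}$, where $\varphi=(1+\sqrt5)/2$ is the golden section. This was proved by Ignatov and Yordanov [6]. Yordanov [9] then studied the iteration for random vectors, using Arnold's definition [1]. The main theorem of [9] concerns laws with densities, and we do not use it. A large part of that paper deals with extremal dependence, which is our subject.

For the *Fréchet–Hoeffding upper bound*, [9] finds a power-law fixed point in every dimension. For the bivariate *lower bound*, it obtains convergence provided that a symmetry defect eventually has one sign. Whether this always happens is left open [9, Appendix C.1]. In higher dimensions, the only closed recursion given there for atom-free extreme negative dependence is the one for independent countermonotone pairs.

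We couple the countermonotone pairs comonotonically instead. The recursion is again closed, and the defect again alternates in sign. Nevertheless, the convergence theorem fails in every even dimension $d\geq8$: each asymmetric start in the one-sign regime oscillates forever, by an amount that does not shrink with the initial asymmetry. The threshold is sharp for local stability, since the fixed point is attracting for $d\leq6$. For $d=2$ we remove the one-sign hypothesis altogether and bound the rate of convergence. We do not claim global convergence for $d=4$ or $d=6$.

Several ingredients come from earlier work. The defect, its sign alternation for $d=2$, and the Chebyshev and layer-cake arguments of Section 4.1 are from [9]. We construct the fixed point through a Koenigs function, a classical device that Ataei and Forouzi [2] apply to a related reweighting of densities by ranks. Our linearization involves a Volterra composition operator. The model operator $h\mapsto\int_0^{x^\alpha}h$, whose leading eigenfunction supplies our power test functions, is analyzed in [3, 4]. Fredholm determinants of such operators are computed in [5].

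Section 2 reduces the iteration to one dimension. Section 3 contains the main theorem, whose proof draws on the appendices. Section 4 treats the bivariate lower bound, Section 5 gives applications, and Section 6 concludes. Appendices A, B and C deal with the fixed point, symmetry and linearization, respectively.

## 2 Two-block Lorenz curve iteration

Throughout, $\|\cdot\|$ is the supremum norm.

**Definition 1.** Let $X=(X_1,\dots,X_d)$ be non-negative, with distribution function (d.f.) $F$, continuous marginals, marginal quantile functions $Q_i$, and $0<E\prod_iX_i<\infty$. Its *Lorenz curve* is

$$L_F(x_1,\dots,x_d)=\frac{E\left[\prod_i X_i\,1_{\{X_i\le Q_i(x_i)\}}\right]}{E\left[\prod_iX_i\right]}.\tag{1}$$

**Definition 2.** Let $d=2p$. A law as in Definition 1 is a *two-block law* if, for $U$ uniform on $(0,1)$, it is the law of

$$(Q_1(U),\dots,Q_p(U),\,Q_{p+1}(1-U),\dots,Q_{2p}(1-U)).$$

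For $p=1$ this is the Fréchet–Hoeffding lower bound. A special case for general $p$ is

$$(\underbrace{Y,\dots,Y}_{p},\ \underbrace{1-Y,\dots,1-Y}_{p}),\tag{2}$$

where $Y\in[0,1]$ has a continuous, strictly increasing d.f. $H$. We call $L(x)=2H(\frac{1+x}{2})-1$ the *profile* of (2). The profiles form the set $\mathcal H$ of increasing homeomorphisms of $[-1,1]$.

**Claim 3.** *The Lorenz curve of a two-block law is the d.f. of a vector (2). Put $w(x)=(1-x^2)^p$. On profiles, the Lorenz map acts by*

$$\mathcal LL(x)=-1+\lambda(L)\int_{-1}^xw(L^{-1}(u))\,du,\qquad \lambda(L)=\frac{2}{\int_{-1}^1w(L^{-1}(u))\,du}.\tag{3}$$

*The uniform distance between the d.f.s of two vectors (2) with profiles $L,\tilde L$ lies between $\frac12\|L-\tilde L\|$ and $\|L-\tilde L\|$.*

**Proof.** The $Q_i$ are strictly increasing and positive on $(0,1)$. The events in (1) are therefore $\{U\le x_i\}$ for $i\le p$ and $\{1-U\le x_i\}$ for $i>p$. So (1) is the d.f. of (2), where $Y$ has a density proportional to $\prod_{i\le p}Q_i(u)\prod_{i>p}Q_i(1-u)$. If $X$ already has the form (2), this product is $[H^{-1}(u)(1-H^{-1}(u))]^p$, which gives (3). The last statement holds because (2) has the d.f. $\big(H(\min_{i\le p}x_i)-H(1-\min_{i>p}x_i)\big)_+$. ∎

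It is thus enough to study $L_{n+1}=\mathcal LL_n$ with $L_0\in\mathcal H$. We write $T_n=L_n^{-1}$ and $\lambda_n=\lambda(L_{n-1})$. For $n\ge1$, the derivative $L_n'=\lambda_nw(T_{n-1})$ is continuous and unimodal, with maximum $\lambda_n$.

By Fubini's theorem, the integral in (3) equals

$$N_L(x)=\int_{-1}^1w'(t)\,(x-L(t))_+\,dt.\tag{4}$$

Hence $\mathcal LL=-1+2N_L/N_L(1)$ is defined for every non-decreasing $L:[-1,1]\to[-1,1]$ with $N_L(1)>0$. At such an $L$, pointwise convergence of the argument implies uniform convergence of the image. If $L$ is continuous and $L(\pm1)=\pm1$, then $\mathcal LL\in\mathcal H$.

**Definition 4.** The *reflection* of $L$ is $L^\sharp(x)=-L(-x)$, and its *symmetry defect* is the even function $D=L-L^\sharp$. We call $L$ *symmetric* if $D\equiv0$, and *one-sign* if $D\ge0$ everywhere or $D\le0$ everywhere.

Up to scaling, this is the defect of [9]. We denote the defect of $L_n$ by $D_n$. Note that $\lambda(L^\sharp)=\lambda(L)$ and $\mathcal L(L^\sharp)=(\mathcal LL)^\sharp$.

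## 3 Main result

**Theorem 5.** *Consider the iteration (3) in dimension $d=2p$.*

*(i) The map $\mathcal L$ has exactly one fixed point $G=G_p$ in $\mathcal H$. It is symmetric, and $L_n\to G$ uniformly for every symmetric $L_0$. Its slope $\lambda=G'(0)>1$ satisfies*

$$\pi\lambda^4-\pi\lambda^2\ \le\ 4p\ \le\ \pi\lambda^4-3\lambda^2.\tag{5}$$

*(ii) If $d\le6$, there are $\delta,C>0$ and $q<1$ such that $\|L_0-G\|<\delta$ implies*

$$\|L_n-G\|\le Cq^n\|L_0-G\|\qquad(n\ge0).$$

*In particular, the starts that converge to $G$ form an open subset of $\mathcal H$ containing all symmetric profiles.*

*(iii) If $d\ge8$, there is $c_p>0$ such that every one-sign $L_0$ that is not symmetric satisfies*

$$\|L_{n+1}-L_n\|\ge c_p\quad\text{for infinitely many }n.$$

*Thus a one-sign start converges uniformly if and only if it is symmetric.*

**Proof.** First, Lemma 11 constructs a symmetric fixed point $G$, and Lemma 12 gives (5). Every fixed point is symmetric by Lemma 16, and every symmetric start converges to $G$ by Lemma 17. This proves (i). From now on, $T=G^{-1}$.

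Second, let $p\le3$. By (5),

$$\lambda^4-\lambda^2\le12/\pi<\varphi^3=\varphi^4-\varphi^2,$$

so $\lambda<\varphi$. Therefore $\lambda-1/\lambda<1$ and $1.61(1-\lambda^{-2})<1.61/\varphi<1$. By Lemma 19, the derivative of $\mathcal L$ at $G$ is a contraction in a norm equivalent to $\|\cdot\|$. Lemma 18(a) now gives the estimate in (ii). The last statement of (ii) follows from (i) and the continuity of $\mathcal L$.

Third, let $p\ge4$. We check that Lemma 20 applies with a growth factor $\mu>1$.

- For $p\ge5$, (5) gives $\lambda>1.74$ and $\lambda/p\le4/(\pi(\lambda^3-\lambda))<2/5$. Hence $1/\lambda+\lambda/p<1$. By Lemma 12 we may take $b=1+p/\lambda^2$ and $s_1$ arbitrarily close to $1$. For this $b$, we have $\lambda(1-1/b)=(1/\lambda+\lambda/p)^{-1}>1$.
- For $p=4$, (5) gives $\lambda>1.668$. By Lemma 13 we may take $b=5/2$ and $s_1=\sqrt3/2$. Then $\lambda(1-1/b)(1-w(s_1)^b)>1.0008\,(1-4^{-10})>1$.

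Defects are bounded, so they cannot grow like $\mu^n$. There is therefore $\delta>0$ such that every asymmetric one-sign start has $\|L_n-G\|>\delta$ infinitely often.

Fourth, we claim that there is $c_p>0$ such that every one-sign $L\in\mathcal L(\mathcal H)$ with $\|L-G\|>\delta$ satisfies $\|\mathcal LL-L\|\ge c_p$. Since the one-sign property persists by Corollary 15, this proves (iii).

Suppose instead that such profiles $L^{(j)}$ satisfy $\|\mathcal LL^{(j)}-L^{(j)}\|\to0$. The defects of $L^{(j)}$ and $\mathcal LL^{(j)}$ have opposite signs and their difference tends to zero, so both tend to zero. By Helly's theorem, a subsequence converges pointwise to an odd non-decreasing $L$. By (4),

$$N_L(1)=2\int_0^1|w'|L.$$

The derivative of $L^{(j)}$ is unimodal. Its integral over the middle third of $[-1,1]$ is therefore at least the smaller of its integrals over the outer thirds. This excludes $L\equiv0$ on $(-1,1)$, so $N_L(1)>0$. Along the subsequence, $\mathcal LL^{(j)}\to\mathcal LL$ uniformly, and hence $L^{(j)}\to L=\mathcal LL$ uniformly. Thus $L$ is a fixed point in $\mathcal H$ with $\|L-G\|\ge\delta$, contrary to (i). ∎

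**Remark 6.** To first order at $G$, the defect evolves by $D\mapsto-\mathcal AD$, where

$$\mathcal Ah(x)=\lambda\int_{T(x)}^1|w'(t)|\,h(t)\,dt,\qquad0\le x\le1.\tag{6}$$

The proofs of Lemmas 19 and 20 place the spectral radius of $\mathcal A$ between $\lambda p/(p+\lambda^2)$ and $\lambda-1/\lambda$. The upper bound equals $1$ exactly when $\lambda$ is the golden section. Together with (5), and with Lemma 13 for $d=8$, this gives the following enclosures.

| $d$ | slope $\lambda$ | spectral radius of $\mathcal A$ |
|---|---|---|
| 2 | $[1.304,\,1.317]$ | $[0.48,\,0.56]$ |
| 4 | $[1.463,\,1.474]$ | $[0.70,\,0.80]$ |
| 6 | $[1.577,\,1.587]$ | $[0.86,\,0.96]$ |
| 8 | $[1.668,\,1.677]$ | $[1.0007,\,1.09]$ |
| 10 | $[1.745,\,1.753]$ | $[1.08,\,1.19]$ |

## 4 Analysis of the Fréchet–Hoeffding lower bound

In this section $d=2$, so that $w(x)=1-x^2$.

### 4.1 Convergence without a sign condition

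**Theorem 7.** *Let $d=2$. For every $L_0\in\mathcal H$ we have $\|L_n-G\|=O(0.7^n)$. If $L_0$ is one-sign and not symmetric, then also $\|L_n-G\|\ge0.48^n$ for all large $n$.*

**Proof.** First, we bound $\lambda_n$ by the layer-cake argument of [9, Appendix D.2]. Let $\Lambda=\max(4,\lambda_1)$ and $a=8/(3\Lambda)\le2/3$. Suppose that $\lambda_n\le\Lambda$. The probability density $L_n'/2$ is unimodal and at most $\Lambda/2$. On an interval of length $\ell$, the integral of $w$ is at least

$$\ell^2-\tfrac13\ell^3\ \ge\ \tfrac23\min(\ell,\ell^2)\ \ge\ a\ell-\tfrac38a^2.$$

Integrating over the superlevel intervals of $L_n'/2$ gives

$$\frac1{\lambda_{n+1}}=\frac12\int_{-1}^1wL_n'\ \ge\ a-\frac{3}{16}a^2\Lambda=\frac{4}{3\Lambda}.$$

So $\lambda_n\le\Lambda$ for all $n\geq1$.

Second, we show that $D_n\to0$. For $n\geq1$, put $A_n=\int_0^1x|D_n'(x)|\,dx$. Let $\Omega$ be the region between the graphs of $L_n$ and $L_n^\sharp$ in the $(t,x)$-plane. It is centrally symmetric. Computing $\iint_\Omega tx\,dt\,dx$ in both orders gives

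$$\int_0^1x\,\big|T_n^2-(T_n^\sharp)^2\big|\,dx=\int_0^1t\,(L_n+L_n^\sharp)\,|D_n|\,dt.$$

The left side is $A_{n+1}/\lambda_{n+1}$. Also, (4) gives $1/\lambda_{n+1}=\int_0^1t(L_n+L_n^\sharp)\,dt$. Hence

$$A_{n+1}=\frac{\int_0^1t\,(L_n+L_n^\sharp)\,|D_n|\,dt}{\int_0^1t\,(L_n+L_n^\sharp)\,dt}.$$

The argument of [9] uses that $|D_n|$ is monotone, which comes from the one-sign hypothesis. We replace $|D_n(t)|$ by its non-increasing majorant $\int_t^1|D_n'|$. Since $L_n+L_n^\sharp$ is increasing, Chebyshev's inequality for the measure $2t\,dt$ yields

$$A_{n+1}\le\int_0^12t\int_t^1|D_n'(x)|\,dx\,dt=\int_0^1x^2|D_n'(x)|\,dx.$$

Therefore $\sum_n\int_0^1x(1-x)|D_n'|\,dx\le A_1$. As $|D_n'|\le\Lambda$, it follows that $\|D_n\|\le\int_0^1|D_n'|\to0$.

Third, the $L_n$ with $n\geq1$ are uniformly Lipschitz. A subsequence $L_{n_j}$ converges uniformly to an odd function $L_*$. Then $L_{n_j+1}\to\mathcal LL_*$, which is a symmetric element of $\mathcal H$. By Theorem 5(ii), the whole sequence converges to $G$.

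Finally, $\lambda<1.317$ by (5), so Lemma 19 applies with $q=0.69$. With Lemma 18(a), this gives the upper rate. Since $\lambda/(1+\lambda^2)>0.481$, Lemmas 12 and 20 give $\|D_n\|\ge c\cdot0.481^n$ for asymmetric one-sign starts. The lower rate follows from $\|D_n\|\le2\|L_n-G\|$. ∎

### 4.2 The one-sign regime need not be reached

**Theorem 8.** *Let $d=2$. There is $L_0\in\mathcal H$, with a smooth positive derivative on $(-1,1)$, such that every $D_n$ changes sign exactly once on $(0,1)$.*

**Proof.** By Lemma 12, $w(T(x))/w(x)\to\infty$ as $x\to1$. Fix $t_1\in(0,1)$ with $w(T(t_1))>3w(t_1)$. Let $\sigma=1$ on $[0,t_1]$ and $\sigma=-1$ on $(t_1,1]$. From (6),

$$\mathcal A\sigma\ge\lambda\big(w(T(t_1))-2w(t_1)\big)>\lambda w(t_1)\ \text{ on }[0,t_1],\qquad\mathcal A\sigma\ge-\lambda w(t_1)\ \text{ on }[0,1].$$

So there is $\alpha>0$ such that the operators of Lemma 18(b) satisfy $\mathcal A_L\sigma\ge\alpha\sigma$ for all $L$ near $G$.

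Let $e(x)=(1-x^2)^2(\tau^2-x^2)$. For $\tau<1$ close enough to $1$, we have $e\ge c\sigma$ on $[0,1]$ for some $c>0$. Take $L_0=G+\varepsilon e$ with $\varepsilon>0$ small. Since $G'\ge\lambda(1-x^2)$, we have $L_0'>0$ on $(-1,1)$. By Theorem 5(ii), the orbit stays near $G$. Hence

$$(-1)^nD_n\ge2\varepsilon c\,\alpha^n\sigma,$$

and in particular $(-1)^nD_n(0)>0$.

Suppose that $(-1)^nD_n$ is first positive and then negative on $(0,1)$, with a single zero. This holds for $n=0$. By Lemma 14, $(-1)^{n+1}D_{n+1}$ first decreases strictly and then increases strictly to its value $0$ at $x=1$. It starts positive, so it has the same sign pattern. ∎

### 4.3 Discussion

Theorem 8 shows that the general case cannot be reduced to the one-sign case by waiting finitely many steps. Theorem 7 shows that convergence holds regardless.

We can also quantify the approximation to the limit suggested in [9]. Put

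$$\Gamma_b(x)=\sqrt{1-(1-x^2)^b},\qquad0\le x\le1.$$

In our coordinates, that approximation is $\Gamma_\varphi$. Lemma 12 gives $\Gamma_{1.57}\le G_1\le\Gamma_{1.74}$. The approximation is not exact, since $\Gamma_\varphi'(0)=\sqrt\varphi<1.304\le G_1'(0)$.

## 5 Applications

The two ways of combining countermonotone pairs behave differently.

**Corollary 9.** *Let $X$ be as in Definition 1 and consist of independent countermonotone pairs. In every even dimension, its iterated Lorenz curves converge uniformly, at rate $O(0.7^n)$, to the product of copies of the bivariate fixed point.*

**Proof.** Formula (1) factorizes over independent blocks. Apply Theorem 7 to each factor. ∎

**Example 10.** Let $X$ be the vector (2) with $Y\sim\mathrm{Beta}(\alpha,\beta)$. Its coordinates have the constant sum $p$, and this remains true along the iteration. So every iterate is *jointly mixable*, which is one of the notions of extreme negative dependence considered in [9].

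The ratio of the densities of $Y$ and $1-Y$ is $(y/(1-y))^{\alpha-\beta}$. Hence $D_0'$ has one sign on $(0,1)$, and so does $D_0$. We obtain:

- for $d=2$, the iterates converge for all $\alpha,\beta>0$;
- for $d=4$ and $d=6$, they converge for all $(\alpha,\beta)$ in an open neighborhood of the diagonal $\alpha=\beta$;
- for even $d\ge8$, they converge uniformly if and only if $\alpha=\beta$.

Appending an independent uniform coordinate gives non-convergent examples in all odd dimensions $d\ge9$.

## 6 Conclusion

For a countermonotone pair with continuous marginals, the convergence result of [9] needs no sign condition and holds at an exponential rate. For two-block laws, it survives locally up to dimension six. From dimension eight on, it fails for every asymmetric one-sign start. We have not determined the full basin of attraction for $d=4,6$, nor the limiting behavior of the oscillating orbits for $d\ge8$.

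## Appendix A

Here we construct the fixed point and estimate its shape.

**Existence**

**Lemma 11.** *There are $\lambda>1$ and a probability density $f=f(0)e^{-V}$ on $[0,\infty)$, with d.f. $S$ and $R=-\log(1-S^2)$, such that:*

*(a) on $(0,\infty)$, the functions $V'$ and $R'$ are positive and non-decreasing, while $V'(t)/t$ and $R'(t)/t$ are non-increasing;*

*(b) $V(t)=p\sum_{k\ge2}R(\lambda^{-k}t)$.*

*The odd function defined by $G(S(t))=S(\lambda t)$ and $G(1)=1$ satisfies $G'=\lambda w(G^{-1})$. It is a fixed point of $\mathcal L$, smooth on $(-1,1)$ and concave on $[0,1]$.*

**Proof.** Let $\mathcal C$ be the set of positive non-decreasing functions $g$ on $(0,\infty)$ such that $g(t)/t$ is non-increasing and $g(1)=1$. Its elements satisfy $\min(1,t)\le g(t)\le\max(1,t)$. The set is convex, and compact for locally uniform convergence. Given $g\in\mathcal C$, put $V(t)=\int_0^tg$ and define $f,S,R$ as in the statement.

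We first show that $R'$ has the properties in (a). Integrals of a log-concave function over $[0,t]$ and over $[t,\infty)$ are log-concave in $t$. Since $f$ is log-concave, so are $S$, $2Sf$ and $1-S^2$. Thus $R'$ is non-decreasing.

Next, $y\mapsto f(\sqrt y)$ is log-convex, because $g(t)/t$ is non-increasing. From $S(t)=t\int_0^1f(vt)\,dv$ we get

$$1-S(\sqrt y)^2=\int_{\sqrt y}^\infty2Sf=\int_0^\infty\!\!\int_0^1f(\sqrt{y+z})\,f(v\sqrt{y+z})\,dv\,dz.$$

Products and integrals of log-convex functions are log-convex. So $R(\sqrt y)$ is concave, which means that $R'(t)/t$ is non-increasing.

Now define

$$\hat g(t)=p\sum_{k\ge2}\lambda^{-k}R'(\lambda^{-k}t).$$

The value $\hat g(1)$ lies between $pR'(1)\sum_{k\ge2}\lambda^{-2k}$ and $pR'(1)\sum_{k\ge2}\lambda^{-k}$. As a function of $\lambda\in(1,\infty)$, it decreases continuously and strictly from $\infty$ to $0$. Choose the unique $\lambda$ with $\hat g(1)=1$. Then $\hat g\in\mathcal C$.

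By dominated convergence, $R'$ depends continuously on $g$. By strict monotonicity, so does $\lambda$, and hence so does $\hat g$. The Schauder–Tychonoff theorem gives $g$ with $\hat g=g$. Integrating yields (b).

From (b) we obtain

$$f(\lambda t)=f(t)\,w(S(t/\lambda)).\tag{7}$$

Therefore $G'(S(t))=\lambda f(\lambda t)/f(t)=\lambda w(G^{-1}(S(t)))$. The remaining assertions follow from this equation. ∎

**Bounds on the fixed point**

For $x=G(s)\in[0,1]$, the definition of $\Gamma_b$ gives

$$G(s)\ge\Gamma_b(s)\iff w(T(x))\ge w(x)^{1/b}.\tag{8}$$

The same holds with both inequalities reversed.

**Lemma 12.** *Put $m=p/\lambda^2$. On $[0,1]$,*

$$G'(x)\le\lambda(1-x^2)^m,\qquad\Gamma_{1+m}\le G\le\Gamma_{\lambda^2}.\tag{9}$$

*Moreover, (5) holds.*

**Proof.** At $x=S(t)$,

$$\frac{G'(x)}{(1-x^2)^m}=\lambda\exp\!\big(p\,[\lambda^{-2}R(t)-R(t/\lambda)]\big).$$

This is non-increasing because $R'(t)/t$ is. We obtain the first inequality in (9), which says that $w(T)\le w^{1/\lambda^2}$. By (8), $G\le\Gamma_{\lambda^2}$.

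For $b=1+m$ we have $\Gamma_b'=bx(1-x^2)^m/\Gamma_b$. Also, $\Gamma_b(x)/x$ is non-increasing, since $\Gamma_b^2$ is concave in $x^2$. Hence $G'/\Gamma_b'$ is non-increasing. So $G-\Gamma_b$ first rises and then falls. It vanishes at both endpoints and is therefore non-negative.

As $t\to0$, we have $R'(t)/t\to2f(0)^2$. By Lemma 11(b),

$$V'(t)/t\to\kappa=\frac{2pf(0)^2}{\lambda^4-\lambda^2}.$$

By Lemma 11(a), $V(t)\le\kappa t^2/2$, so $1/f(0)=\int_0^\infty e^{-V}\ge\sqrt{\pi/(2\kappa)}$. This is the left inequality in (5).

For the right inequality, put $J(m)=\int_0^1(1-x^2)^m\,dx$. By (9), $1\le\lambda J(m)$. We use Watson's bound $(4m+3)J(m)^2\le\pi$ from [8]. To verify it, note that $J(m+1)/J(m)=(2m+2)/(2m+3)$ and

$$(4m+7)(2m+2)^2-(4m+3)(2m+3)^2=1.$$

Thus $(4m+3)J(m)^2$ increases under $m\mapsto m+1$, and its limit is $\pi$. We conclude that $4m+3\le\pi\lambda^2$. ∎

**A sharper bound in dimension eight**

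**Lemma 13.** *If $p=4$, then $G\ge\Gamma_{5/2}$ on $[0,\sqrt3/2]$.*

**Proof.** By (5), $5/3<\lambda<1.68$, and hence $m>7/5$. Write $\Gamma=\Gamma_{5/2}$ and $y=s^2$. The Taylor coefficients of $1-(1-y)^{5/2}$ of order three and higher are positive, with sum $3/8$. Therefore

$$\Gamma(s)^2\le yP(y),\qquad P(y)=\tfrac52-\tfrac{15}8y+\tfrac38y^2.$$

**Step 1: the interval $[0,1/2]$.** For small $s>0$ we have $G>\Gamma$, since $\lambda>\sqrt{5/2}$. Suppose that $s\in(0,1/2]$ is the first positive point with $G(s)=\Gamma(s)$. For $u\le s$ we have $T(u)\le s$, so (8) gives

$$G'(u)\ge\tfrac53(1-u^2)^{8/5}\ge\tfrac53\big(1-\tfrac85u^2\big).$$

Integrating, and using $y\le1/4$, we reach the contradiction

$$\frac{G(s)^2-\Gamma(s)^2}{y}\ \ge\ \frac{25}9\Big(1-\frac8{15}y\Big)^2-P(y)\ \ge\ \frac{60-235y}{216}\ >\ 0.$$

**Step 2: the point $s=\sqrt3/2$.** By (9),

$$1-G(s)^2\le2(1-G(s))\le\frac{1.68}{s}\int_s^12u(1-u^2)^{7/5}\,du=\frac{0.7}{s}\,4^{-12/5}<4^{-5/2}.$$

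The last step uses $0.7\cdot4^{1/10}<0.81<s$. So $G(s)>\Gamma(s)$.

**Step 3: the interval $[1/2,\sqrt3/2]$.** By Step 2, it suffices to show that $G'\le\Gamma'$ there. We have

$$G'\le1.68(1-y)^{7/5},\qquad\Gamma'\ge\tfrac52(1-y)^{3/2}P(y)^{-1/2}.$$

It is thus enough that $(1-y)^{1/5}\ge0.452\,P(y)$ on $[1/4,3/4]$. The left side is concave and the right side is convex, so only the endpoints need checking. At $y=1/4$, the left side exceeds $0.94$ and the right side is below $0.93$. At $y=3/4$, the left side exceeds $0.75$ and the right side is below $0.59$. ∎

## Appendix B

This appendix describes the evolution of the defect and proves convergence for symmetric starts.

**The recursion for the defect**

**Lemma 14.** *Let $L\in\mathcal H$, and let $D$ and $D_+$ be the defects of $L$ and $\mathcal LL$. The map $\theta(x)=\frac12(L^{-1}(x)-L^{-1}(-x))$ is an increasing homeomorphism of $[0,1]$. There is a measurable $k>0$ such that*

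$$D_+'(x)=k(x)\,D(\theta(x))\quad(0<x<1),\qquad D_+(1)=0.\tag{10}$$

*If $L$ is a fixed point, then $k$ can be chosen integrable.*

**Proof.** Put $a=L^{-1}(x)$ and $b=(L^\sharp)^{-1}(x)$, so that $\theta=(a+b)/2>0$. Then

$$D_+'(x)=\lambda(L)\,[w(a)-w(b)],\qquad D(\theta)=[L(\theta)-L(a)]+[L^\sharp(b)-L^\sharp(\theta)].$$

All three brackets have the sign of $b-a$. This defines $k>0$ where $a\ne b$. Elsewhere, put $k=1$.

If $L$ is a fixed point, then $L'$ is unimodal and positive on $(-1,1)$. For $a>b$, the first bracket of $D(\theta)$ has modulus at least $\frac12|a-b|\min(L'(0),L'(a))$. For $b>a$, the second has modulus at least $\frac12|a-b|\min(L'(0),L'(-b))$. Since $w$ is Lipschitz,

$$k(x)\le C\big(1+(L^{-1})'(x)+(L^{-1})'(-x)\big),$$

which is integrable. ∎

Let $\theta_n$ be the map associated with $L_n$. The next statement follows directly from (10).

**Corollary 15.** *If $L_0$ is not symmetric, then no $L_n$ is. If $L_0$ is one-sign, then so is every $L_n$, the signs alternate, and $|D_n|$ is non-increasing on $[0,1]$ for $n\ge1$. For an asymmetric one-sign start, the numbers $e_n=\sup\{x:D_n(x)\ne0\}$ are positive and satisfy $e_n=\theta_n(e_{n+1})$.*

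**Lemma 16.** *Every fixed point in $\mathcal H$ is symmetric.*

**Proof.** By (10), the function $y=D\circ\theta$ solves

$$y(x)+\int_0^1K(x,u)\,y(u)\,d\nu(u)=0,\qquad K(x,u)=1_{\{u>\theta(x)\}},\quad d\nu=k\,du.$$

The kernel is bounded and $\nu$ is finite. By Fredholm's theorem, the only bounded solution is zero, provided that

$$1+\sum_{j\ge1}\frac1{j!}\int\det\big(K(x_a,x_b)\big)_{a,b\le j}\,d\nu^{\otimes j}\ne0.$$

Order the points $x_a$ increasingly. Each row of the matrix consists of zeros followed by ones, and the number of zeros is non-decreasing down the rows. The determinant vanishes unless the matrix is upper triangular with unit diagonal. The series is therefore at least $1$, and $D\equiv0$. ∎

**Convergence for symmetric starts**

For $p=1$, the symmetric case is treated in [9, Appendix C.1.2] by a contraction estimate. We use a comparison in the spirit of van Zwet's convex transform order [7], which works for every $p$.

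**Lemma 17.** *If $L_0$ is symmetric, then $L_n\to G$ uniformly.*

**Proof.** We work on $[0,1]$. For $k\ge1$, the function $L_k$ is concave and $L_k'(0)=\lambda_k$. A *chain* is a sequence $(\psi_k)_{k\ge n}$, with $n\ge1$, such that

$$\psi_{k+1}=G\circ\psi_k\circ T_k.$$

Its members are increasing homeomorphisms of $[0,1]$ with continuous positive derivatives on $[0,1)$. With $y=T_{k+1}(x)$ and $z=T_k(y)$, differentiation gives

$$\psi_{k+2}'(x)=\frac{\lambda}{\lambda_{k+1}}\,\psi_{k+1}'(y)\left(\frac{1-\psi_k(z)^2}{1-z^2}\right)^{p}.\tag{11}$$

**Step 1: concave and convex chains.** Let $\Psi(v)=\psi_k(\sqrt v)^2$, so that $\Psi'(z^2)=\psi_k'(z)\psi_k(z)/z$. If $\psi_k$ is concave, then $\Psi$ is concave, and $(1-\Psi(v))/(1-v)$ is non-increasing. By (11), two consecutive concave members are followed only by concave members. The same holds with "convex" in place of "concave".

Put $\Pi_k=\prod_{j=1}^{k-1}(\lambda_j/\lambda)$. The number $\psi_k'(0)\Pi_k$ does not depend on $k$. We call it the *level* of the chain.

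The chain with $\psi_1=L_1$ and $\psi_2=G$ is concave, with level $\lambda_1$. The chain with $\psi_1=T$ and $\psi_2=T_1$ is convex, with level $1/\lambda$. Concave members have slope at least $1$ at zero, and convex members at most $1$. Hence

$$1/\lambda\le\Pi_k\le\lambda_1.$$

Let $\beta\in[1/\lambda,\lambda_1]$ be the infimum of the levels of concave chains, and put $B=2\lambda^2\lambda_1$. Then $\lambda_k\le B$ for all $k$. Every concave chain of level at most $2\beta$ has $\psi_k'\le B$.

**Step 2: a gain in concavity.** Fix $\varepsilon\in(0,1)$ and put $\rho=\sqrt\varepsilon/(2B)$. Suppose that a concave chain of level at most $2\beta$ has a member with $\|\psi_k-\mathrm{id}\|\ge\varepsilon$.

By concavity, $\psi_k(1/2)\ge(1+\varepsilon)/2$, so $\Psi(1/4)-1/4\ge\varepsilon/2$. For $v\le\rho^2$ we have $\Psi(v)-v\le B^2v\le\varepsilon/4$. Concavity then gives $\Psi'(v)\ge1+\varepsilon$. Since $\Psi(v)\ge v$,

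$$\frac{d}{dv}\log\frac{1-\Psi(v)}{1-v}\le\frac{1-\Psi'(v)}{1-v}\le-\varepsilon\qquad(v\le\rho^2).$$

We also have $T_j(x)\le x$ and $T_j'\ge1/B$. Applying (11) twice shows that

$$\log\psi_j'(x)+\varepsilon B^{-6}x^2\ \text{ is non-increasing on }[0,\rho],\qquad j=k+2,\ k+3.\tag{12}$$

**Step 3: lowering the level.** Take a smooth odd function $e$, supported in $[-\rho/\lambda,\rho/\lambda]$, with $e'(0)=1$. Put

$$\zeta=\mathrm{id}-\eta e,\qquad\tilde\zeta=G\circ\zeta\circ T.$$

Both maps are odd and equal the identity outside $[-\rho,\rho]$. They tend to the identity in $C^3$ as $\eta\to0$. Hence $|(\log\zeta')'(x)|$ and $|(\log\tilde\zeta')'(x)|$ are at most $o(1)\,x$, uniformly in $x\in[0,1]$.

Now use (12), together with $x\le\psi_j(x)\le Bx$ and $\psi_j'\le B$. It follows that $\zeta\circ\psi_{k+2}$ and $\tilde\zeta\circ\psi_{k+3}$ are concave for some $\eta\in(0,1)$ depending only on $\varepsilon$, $B$ and $p$. These two functions are consecutive members of a new concave chain. Its level is $1-\eta$ times the old one.

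**Step 4: conclusion.** Choose a concave chain of level below $\min(2\beta,\beta/(1-\eta))$. By Steps 2 and 3, all its members lie within $\varepsilon$ of the identity. Since $\psi_{k+1}\circ L_k=G\circ\psi_k$, we get $\|L_k-G\|\le(1+\lambda)\varepsilon$ for all large $k$. ∎

## Appendix C

This appendix gives the estimates near $G$. Recall $\mathcal A$ from (6), and define on $C[-1,1]$

$$\mathcal Dh(x)=-\lambda\int_{-1}^{T(x)}w'h+\lambda\,\frac{1+G(x)}2\int_{-1}^1w'h.$$

**Linearization**

**Lemma 18.** *For $L\in\mathcal H$, the following hold.*

*(a) $\|\mathcal LL-G-\mathcal D(L-G)\|=o(\|L-G\|)$ as $L\to G$.*

*(b) On $[0,1]$, the defects of $L$ and $\mathcal LL$ satisfy $D_+=-\mathcal A_LD$. Here $\mathcal A_L$ is a positive linear operator on bounded measurable functions, and $\mathcal A_L\to\mathcal A$ in operator norm as $L\to G$.*

**Proof.** For $L,\tilde L\in\mathcal H$ and $h=L-\tilde L$, formula (4) gives

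$$N_L(x)-N_{\tilde L}(x)=-\int_{-1}^1w'(t)\chi(x,t)h(t)\,dt,\qquad\chi(x,t)=\int_0^11_{\{\tilde L(t)+vh(t)<x\}}\,dv.$$

Suppose that both profiles lie within $\delta$ of $G$. Then $\chi(x,t)=1_{\{t<T(x)\}}$ unless $|G(t)-x|\le\delta$. The measure of this exceptional set of $t$ tends to zero with $\delta$, uniformly in $x$. Taking $\tilde L=G$ and applying the quotient rule to $2N_L/N_L(1)$ proves (a).

For (b), take $\tilde L=L^\sharp$. The two normalizing constants agree and $D$ is even. Thus $D_+=-\mathcal A_LD$, where

$$\mathcal A_Lh(x)=\lambda(L)\int_0^1|w'(t)|\,[\chi(x,-t)-\chi(x,t)]\,h(t)\,dt.$$

The bracket lies in $[0,1]$, since $\chi$ is non-increasing in $t$. For $x\geq0$, it equals $1_{\{t\ge T(x)\}}$ outside a set of uniformly small measure. ∎

**Contraction**

**Lemma 19.** *Let $q>\max\{\lambda-1/\lambda,\ 1.61(1-\lambda^{-2})\}$. There is a norm on $C[-1,1]$, equivalent to $\|\cdot\|$, in which $\mathcal D$ has norm at most $q$.*

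**Proof.** The operator $\mathcal D$ preserves parity. On $[0,1]$ we have $\mathcal Dh=-\mathcal Ah$ for even $h$. For odd $h$ we have $|\mathcal Dh|\le\mathcal B|h|$, where

$$\mathcal Bh(x)=\lambda(1-G(x))\int_0^{T(x)}|w'|h+\lambda G(x)\int_{T(x)}^1|w'|h.$$

**Step 1: a test function for $\mathcal A$.** Let $h_1=w^\gamma$ with $\gamma=1/(\lambda^2-1)$. Since $w(T)\le w^{1/\lambda^2}$,

$$\mathcal Ah_1=\frac{\lambda}{1+\gamma}\,w(T)^{1+\gamma}\le\Big(\lambda-\frac1\lambda\Big)h_1.$$

**Step 2: a test function for $\mathcal B$.** Define $h_2(S(t/\lambda))=tf(t)$ and $h_2(1)=0$. Substitute $y=S(v/\lambda^2)$. By (7), $w(y)=f(v)/f(v/\lambda)$. Since $V'(v/\lambda)\ge V'(v)/\lambda$,

$$\lambda|w'(y)|\,h_2(y)\,dy=vf(v)\Big[V'(v)-\frac{V'(v/\lambda)}\lambda\Big]dv\le(1-\lambda^{-2})\,vV'(v)f(v)\,dv.$$

Integration by parts gives $\int_0^tvV'f=S-tf$ and $\int_t^\infty vV'f=1-S+tf$, where $S$ and $f$ are evaluated at $t$. So at $x=S(t/\lambda)$,

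$$\frac{\mathcal Bh_2(x)}{h_2(x)}\le(1-\lambda^{-2})\Big[2S-1+\frac{2S(1-S)}{tf}\Big].$$

The hazard rate $f/(1-S)$ is non-decreasing by log-concavity. Hence $\xi=-\log(1-S)\le tf/(1-S)$, and the bracket is at most

$$1+2\,\frac{1-(1+\xi)e^{-\xi}}{\xi}.$$

At the maximum of the last fraction, $e^\xi=1+\xi+\xi^2$, and the fraction equals $\xi/(1+\xi+\xi^2)$. The function $(e^\xi-1-\xi)/\xi^2$ is increasing and $e^{1.7}<5.59$, so this $\xi$ exceeds $1.7$. The fraction is therefore below $1.7/5.59<0.305$. Thus

$$\mathcal Bh_2\le1.61(1-\lambda^{-2})\,h_2.$$

**Step 3: the norm.** The continuous function $\mathcal A1$ vanishes wherever $h_1$ does. So $h_1$ is bounded away from zero on the set $\{\mathcal A1\ge q\}$. For small $\varepsilon>0$, it follows that $\mathcal A(h_1+\varepsilon)\le q(h_1+\varepsilon)$. In the same way, $\mathcal B(h_2+\varepsilon)\le q(h_2+\varepsilon)$. The required norm is

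$$\sup_{[0,1]}\frac{|h_{\rm even}|}{h_1+\varepsilon}+\sup_{[0,1]}\frac{|h_{\rm odd}|}{h_2+\varepsilon}.\qquad∎$$

**Growth of a one-sign defect**

**Lemma 20.** *Let $b>1$ and $0<s_1<1$. Suppose that $G\ge\Gamma_b$ on $[0,s_1]$, and let*

$$0<\mu<\lambda(1-1/b)\big(1-w(s_1)^b\big).$$

*There is $\delta>0$ with the following property. If $L_0$ is one-sign and not symmetric, and $\|L_n-G\|\le\delta$ for all large $n$, then $\|D_n\|\ge c\mu^n$ for some $c>0$ and all large $n$.*

**Proof.** Put $x_1=\Gamma_b(s_1)$, so that $w(x_1)=w(s_1)^b$. Let $\gamma=1/(b-1)$ and $h=w^\gamma1_{[0,x_1]}$. For $x\le x_1$, (8) gives $w(T(x))^{1+\gamma}\ge w(x)^\gamma$. Therefore

$$\mathcal Ah(x)=\frac{\lambda}{1+\gamma}\big[w(T(x))^{1+\gamma}-w(x_1)^{1+\gamma}\big]\ge\lambda\Big(1-\frac1b\Big)\big(1-w(x_1)\big)h(x).$$

The function $h$ is bounded away from zero on its support. By Lemma 18(b), for small $\delta$ we have $\mathcal A_Lh\ge\mu h$ whenever $\|L-G\|\le\delta$. Moreover, $|D_{n+1}|=\mathcal A_{L_n}|D_n|$. It remains to find arbitrarily large $n$ for which $|D_n|$ dominates a positive multiple of $h$. By Corollary 15, it is enough that $e_n>x_1$.

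For small $\delta$ and large $n$, the derivative

$$T_n'=\frac{1}{\lambda_n\,w(T_{n-1}\circ T_n)}$$

is uniformly close to $T'$ on $[-x_1,x_1]$. The function $T$ is convex on $[0,1]$, and $T(x_1)<x_1$. Hence there is $r<1$ with

$$\theta_n(x)=\frac12\int_{-x}^xT_n'\le rx\qquad(0\le x\le x_1).$$

If $e_n\le x_1$ for all large $n$, then $0<e_n=\theta_n(e_{n+1})\le re_{n+1}$ for all large $n$. This is impossible for a bounded sequence. ∎
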